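# A Short Proof of the Function Approximation Guarantee for Stackelberg Equilibrium in Perfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Kolter and Fang showed that Stackelberg extensive-form correlated equilibria can be approximated by learning *Enforceable Payoff Frontiers* (EPFs). If a Bellman-like loss is at most $\epsilon$ at every state of a perfect information game of depth $D$, then the leader loses at most $2D\epsilon$. Their proof passes through the exact EPFs. It needs the correctness of the exact algorithm, a stability lemma for concave envelopes, and two inductions over the tree. In this paper, we give a short, self-contained proof in which exact EPFs never appear. Any equilibrium, labelled with the follower's continuation payoffs, is at every step a feasible choice in the *learned* one-step lookahead. One telescoping inequality therefore bounds every equilibrium from above and the learned policy from below. The argument also covers games with chance, and we show that the constant $2$ cannot be improved.

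## 1 Introduction

Function approximation (FA) lets a solver act in a game that is too large to traverse. Its theoretical support is usually a bound on lost payoff in terms of a local training loss. Such bounds are classical for Markov decision processes (Williams and Baird 1993). In Stackelberg games they are less immediate, since what the leader can obtain from a state depends on what it has promised the follower.

Ling, Kolter and Fang (2023), henceforth LKF, obtained such a bound for the *Stackelberg extensive-form correlated equilibrium* (SEFCE). For each state they learn an *Enforceable Payoff Frontier* (EPF), which maps a promised follower payoff to a leader payoff. Their main theorem (LKF, Theorem 3) says that a loss of at most $\epsilon$ at all states yields a policy within $\mathcal O(D\epsilon)$ of optimal. Their proof, the only one we know of, gives $2D\epsilon$. Most of its work goes into comparing learned and exact EPFs, although the exact ones do not occur in the statement.

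In this paper, we show that the comparison is unnecessary. Specifically, we (i) prove the theorem, with the same hypotheses and constant, directly from the definition of a SEFCE, (ii) prove the incentive compatibility that its two-sided form requires, and (iii) show that the constant is tight and that the proof extends to games with chance. The whole proof of (i) and (ii) is Appendix A. It invokes no result of LKF or of the literature on computing SEFCEs.

## 2 Preliminaries and Notation

The game $\mathsf G$ is a finite rooted tree. Its states are divided into leader states $\mathcal S_1$, follower states $\mathcal S_2$ and leaves $\mathcal L$. A leaf $\ell$ pays $r_1(\ell)$ to the leader and $r_2(\ell)$ to the follower. We identify the actions at $s$ with its children $\mathcal C(s)$. The depth $D$ is the largest number of moves in a play.

A strategy pair $\pi$ moves from $s$ to $c\in\mathcal C(s)$ with probability $\pi(c;s)$. We write $R_i(s;\pi)$ for player $i$'s expected payoff from $s$, and $R_i(\pi)$ when $s$ is the root.

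The follower's *grim* and *altruistic* values $\underline V$ and $\overline V$ equal $r_2$ at leaves. Elsewhere,

$$
\overline V(s)=\max_{c\in\mathcal C(s)}\overline V(c),\qquad
\underline V(s)=\begin{cases}\min_{c\in\mathcal C(s)}\underline V(c)& s\in\mathcal S_1,\\ \max_{c\in\mathcal C(s)}\underline V(c)& s\in\mathcal S_2.\end{cases}
$$

Let $I_s=[\underline V(s),\overline V(s)]$. *Grim play* moves from each state to a child with the same grim value. Started at $s$, it pays the follower $\underline V(s)$.

All random variables have finitely many outcomes. Expectations are sums over outcomes of positive probability and may equal $-\infty$. We set $\max\emptyset=-\infty$.

### 2.1 Stackelberg Equilibrium with Correlation

The leader recommends actions to the follower and punishes deviations by playing grimly. We use the definitions of LKF.

**Definition 1 (Minimum required incentives).** For $c\in\mathcal C(s)$, let $\tau(c)=\max_{c'\in\mathcal C(s)\setminus\{c\}}\underline V(c')$ if $s\in\mathcal S_2$, and $\tau(c)=-\infty$ if $s\in\mathcal S_1$.

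**Definition 2 (SEFCE).** A strategy pair $\pi$ is a SEFCE if $R_2(c;\pi)\ge\tau(c)$ whenever $\pi(c;s)>0$. We denote by $\pi^*$ a SEFCE that maximizes $R_1$.

### 2.2 Related Work

Payoff frontiers were used to compute optimal commitments by Letchford and Conitzer (2010), and SEFCEs by Bošanský et al. (2017). Zhang, Cheng and Conitzer (2023) treat turn-taking stochastic games by reducing SEFCE to constrained planning. These works do not concern learned frontiers.

Both ideas in our proof are borrowed. Carrying a promised payoff as a state variable is standard in dynamic contracting (Spear and Srivastava 1987). Bernasconi et al. (2023) use it to make incentive constraints local in sequential persuasion. Telescoping one approximate value function along both a comparison policy and the greedy policy is how Xie and Jiang (2020, Theorem 2) refine the bound of Williams and Baird (1993) for Markov decision processes. Our contribution is to combine these ideas so that exact EPFs drop out of the analysis of LKF.

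## 3 Review: Solving SEFCE with Learned EPFs

This section restates the method of LKF in probabilistic notation.

**Learned EPFs.** Each state has a function $\tilde U_s:\mathbb R\to\mathbb R\cup\{-\infty\}$. On $I_s$ it linearly interpolates finitely many points, and outside $I_s$ it is $-\infty$. It need not be concave. Leaves are exact: $I_\ell=\{r_2(\ell)\}$ and $\tilde U_\ell(r_2(\ell))=r_1(\ell)$. The predicted optimum is

$$M=\max_\mu \tilde U_{\text{root}}(\mu).$$

**One-Step Lookahead.** The target $\tilde U_s^{\text{target}}$ is formed by discarding the part of each child's function $\tilde U_c$ to the left of $\tau(c)$, and taking the upper concave envelope of what remains. Its value at $\mu$ is thus the greatest height above $\mu$ of a convex combination of points on the remaining graphs. We give these combinations a name.

**Definition 3 (Split).** For $s\notin\mathcal L$, a *split* of $(s,\mu)$ is a random pair $(c,\nu)\in\mathcal C(s)\times\mathbb R$ such that $\mathbb E\,\nu=\mu$ and, in every outcome, $\nu\ge\tau(c)$. At a leaf, the only split of $(\ell,\mu)$ is $(\ell,\mu)$ itself.

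In this notation,

$$
\tilde U_s^{\text{target}}(\mu)=\max\big\{\mathbb E\,\tilde U_c(\nu)\;:\;(c,\nu)\text{ is a split of }(s,\mu)\big\}.\tag{1}
$$

The convex hull of the remaining graphs is a polygon, so the maximum, when finite, is attained with at most two outcomes. LKF use this two-outcome form. We allow any maximizer.

**Lemma 1.** *$\tilde U_s^{\text{target}}$ is finite exactly on $I_s$.*

LKF also establish this fact, and Appendix A.1 gives a direct proof. The loss at $s$ is

$$L_\infty(\tilde U_s,\tilde U_s^{\text{target}})=\max_{\mu\in I_s}\big|\tilde U_s(\mu)-\tilde U_s^{\text{target}}(\mu)\big|.$$

**Extracting the Policy.** Start at $\tilde s_0=\text{root}$ with a promise $\tilde\mu_0$ that maximizes $\tilde U_{\text{root}}$. For $t<D$, draw $(\tilde s_{t+1},\tilde\mu_{t+1})$ from a split of $(\tilde s_t,\tilde\mu_t)$ that attains (1). We call this the *greedy path*. If $\tilde\mu_t\in I_{\tilde s_t}$, then (1) is finite by Lemma 1, which forces $\tilde\mu_{t+1}\in I_{\tilde s_{t+1}}$. Hence the path is well defined, and it ends at a leaf with $\tilde\mu_D=r_2(\tilde s_D)$.

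The policy $\tilde\pi$ is the strategy pair that plays this path. At states visited with positive probability, $\tilde\pi(c;s)=\Pr[\text{visit }c]/\Pr[\text{visit }s]$. At all other states it follows grim play. The ratios cancel along each branch of the tree, so play under $\tilde\pi$ has the same law as $(\tilde s_t)$. This holds even if a split sends two different promises to one child.

## 4 Challenges in Passing Through Exact EPFs

The exact EPF $U_s(\mu)$ is the best leader payoff among SEFCEs of the subgame at $s$ that pay the follower $\mu$. The proof of LKF goes from $\pi^*$ to $U$, from $U$ to $\tilde U$, and from $\tilde U$ to $\tilde\pi$.

**From the Optimum to Exact EPFs.** One needs to know that the exact EPFs satisfy the envelope recursion. LKF import this from Bošanský et al. (2017).

**From Exact to Learned EPFs.** The domains of the two families must be shown to agree (LKF, Lemmas 1 and 3). Their envelopes are attained by different mixtures, which are exchanged in a two-case argument (LKF, Lemma 2). An induction then bounds $|U_s-\tilde U_s|$ (LKF, Theorem 5).

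**From Learned EPFs to Play.** A second induction compares $\tilde U_s$ with a third family of functions, the payoffs realized from each state and promise (LKF, Theorem 6).

We remove the first two stages, keeping only the domain check for the learned target. The estimate in the third stage remains, but it becomes the equality case of the inequality that replaces the other two.

## 5 Performance Guarantees Without Exact EPFs

**Definition 4 (Promise path).** A *promise path* is a random sequence $(s_t,\mu_t)_{t=0}^D$ that starts at the root with a fixed promise and ends with $\mu_D=r_2(s_D)$, and in which each pair is, conditionally on the past, a split of the previous pair.

The greedy path is a promise path. The key observation is that **every SEFCE $\pi$ gives one too**. Let $(s_t)$ be play under $\pi$, held constant once it reaches a leaf, and put

$$\mu_t=R_2(s_t;\pi).\tag{2}$$

The condition $\mathbb E\,\nu=\mu$ is the identity $R_2(s;\pi)=\sum_c\pi(c;s)R_2(c;\pi)$, and the condition $\nu\ge\tau(c)$ is Definition 2. Each step of $\pi^*$ is therefore a candidate in the maximum (1), whatever functions were learned.

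**Our Guarantees.** The following are Theorems 2 and 3 of LKF, who justify the first informally. We state the second in a form that also locates both payoffs relative to the prediction $M$.

**Theorem 1 (Incentive Compatibility).** *For any learned EPFs, $\tilde\pi$ is a SEFCE.*

**Theorem 2 (FA Error).** *If $L_\infty(\tilde U_s,\tilde U_s^{\text{target}})\le\epsilon$ at every state $s$, then*

$$M-D\epsilon\;\le\;R_1(\tilde\pi)\;\le\;R_1(\pi^*)\;\le\;M+D\epsilon.$$

*In particular, $|R_1(\tilde\pi)-R_1(\pi^*)|\le 2D\epsilon$.*

Theorem 1 holds because the promises form a martingale that ends at the follower's actual payoff. For Theorem 2 we follow the prediction $\tilde U_{s_t}(\mu_t)$, which ends at the leader's actual payoff. Its mean rises by at most $\epsilon$ per step on any promise path, and falls by at most $\epsilon$ per step on the greedy one.

The argument inspects the loss along only two paths, so it also gives an analogue of the bound of Xie and Jiang (2020).

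**Theorem 3 (FA Error Along Two Paths).** *Let $\delta_s=\tilde U_s-\tilde U_s^{\text{target}}$ on $I_s$, and let $(s_t^*,\mu_t^*)$ be the promise path (2) of $\pi^*$. For any learned EPFs,*

$$R_1(\pi^*)-R_1(\tilde\pi)\le\sum_{t=0}^{D-1}\Big(\mathbb E\,\delta_{\tilde s_t}(\tilde\mu_t)-\mathbb E\,\delta_{s^*_t}(\mu^*_t)\Big).$$

Large errors away from these two paths are harmless. This is consistent with the experiments of LKF, where policies were nearly optimal despite high loss at some states.

**Remark.** The same calculation gives LKF's guarantee for approximate grim and altruistic values. It also proves Theorem 2 for games with chance, which they assert without proof. Both are in Appendix C.

## 6 A Worst-Case Example

The constant in Theorem 2 is tight for every $D\ge1$ and $\epsilon>0$. Let the leader own all internal states. From the root, two disjoint chains of $D$ moves lead to leaves with payoffs $(r_1,r_2)=(0,0)$ and $(2D\epsilon,1)$.

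At a non-root state $k$ moves above its leaf, $I_s$ is a single point. Give $\tilde U_s$ the value $k\epsilon$ on the first chain and $(2D-k)\epsilon$ on the second. The target at the root is then linear on $[0,1]$, rising from $(D-1)\epsilon$ to $(D+1)\epsilon$. Set $\tilde U_{\text{root}}=D\epsilon$ on $[0,1]$.

Every loss is at most $\epsilon$. The promise $\tilde\mu_0=0$ is a maximizer, and it forces play down the first chain. Thus $R_1(\tilde\pi)=0$, while $R_1(\pi^*)=2D\epsilon$.

Better tie-breaking does not help. For small $\eta>0$, subtract $\eta r_2$ from $r_1$ and $\eta\mu$ from every $\tilde U_s(\mu)$. The losses are unchanged, the maximizer $0$ becomes unique, and the gap is $2D\epsilon-\eta$.

## 7 Conclusion

We proved the FA guarantee for SEFCE by evaluating the learned EPFs along the optimal equilibrium itself. This removes the need to characterize the exact EPFs or to approximate them. Since the resulting bound depends on the loss along only two paths, it may also help in choosing which states to sample during training.

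## References

Bernasconi, M.; Castiglioni, M.; Marchesi, A.; and Mutti, M. 2023. Persuading Farsighted Receivers in MDPs: the Power of Honesty. arXiv:2306.12221.

Bošanský, B.; Brânzei, S.; Hansen, K. A.; Lund, T. B.; and Miltersen, P. B. 2017. Computation of Stackelberg Equilibria of Finite Sequential Games. *ACM Transactions on Economics and Computation*, 5(4).

Letchford, J.; and Conitzer, V. 2010. Computing Optimal Strategies to Commit to in Extensive-Form Games. In *ACM EC*.

Ling, C. K.; Kolter, J. Z.; and Fang, F. 2023. Function Approximation for Solving Stackelberg Equilibrium in Large Perfect Information Games. In *AAAI*. Numbering follows the full version, arXiv:2212.14431.

Spear, S. E.; and Srivastava, S. 1987. On Repeated Moral Hazard with Discounting. *Review of Economic Studies*, 54(4).

Williams, R. J.; and Baird, L. C. 1993. Tight Performance Bounds on Greedy Policies Based on Imperfect Value Functions. Technical report, Northeastern University.

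Xie, T.; and Jiang, N. 2020. Q* Approximation Schemes for Batch Reinforcement Learning: A Theoretical Comparison. In *UAI*. arXiv:2003.03924.

Zhang, H.; Cheng, Y.; and Conitzer, V. 2023. Efficiently Solving Turn-Taking Stochastic Games with Extensive-Form Correlation. In *ACM EC*. arXiv:2412.16934.

## A Proofs of Lemma 1 and Theorems 1 and 2

### A.1 Domains Match

*Proof of Lemma 1.* The claim is immediate at leaves. At other states, (1) is finite exactly on the convex hull of the union of the sets $J_c=I_c\cap[\tau(c),\infty)$, for $c\in\mathcal C(s)$.

We have $J_c=I_c\cap I_s$. At a leader state both sides equal $I_c$, and at a follower state both equal the possibly empty interval $[\underline V(s),\overline V(c)]$. Each endpoint of $I_s$ is an endpoint of some $I_c$, and so lies in $J_c$. Hence the hull is $I_s$. ∎

### A.2 Promises Are Kept

*Proof of Theorem 1.* Let $s\in\mathcal S_2$ and $\tilde\pi(c;s)>0$. Suppose first that $s$ is visited with positive probability. Then so is $c$, at the time $t$ equal to its distance from the root. By Definition 3, $(\tilde\mu_t)$ is a martingale, and it ends at $r_2(\tilde s_D)$. Therefore

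$$R_2(c;\tilde\pi)=\mathbb E[\tilde\mu_D\mid\tilde s_t=c]=\mathbb E[\tilde\mu_t\mid\tilde s_t=c]\ge\tau(c).$$

Otherwise play is grim from $s$ onward, and $R_2(c;\tilde\pi)=\underline V(s)\ge\tau(c)$. ∎

### A.3 Predictions Drift Slowly

*Proof of Theorem 2.* Both $\tilde U_s$ and its target are $-\infty$ outside $I_s$, so the hypothesis gives

$$\tilde U_s-\epsilon\le\tilde U_s^{\text{target}}\le\tilde U_s+\epsilon\quad\text{on all of }\mathbb R.\tag{3}$$

For a promise path, let $u_t=\mathbb E\,\tilde U_{s_t}(\mu_t)$. Leaves are exact, so $u_D=\mathbb E\,r_1(s_D)$ is the leader's expected payoff. By the definition of $M$, and by (1) applied conditionally on the past,

$$u_0\le M,\qquad u_{t+1}\le\mathbb E\,\tilde U^{\text{target}}_{s_t}(\mu_t),\tag{4}$$

with equality in both for the greedy path.

On the promise path (2) of $\pi^*$, (3) and (4) give $u_{t+1}\le u_t+\epsilon$. Hence $R_1(\pi^*)=u_D\le M+D\epsilon$.

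On the greedy path they give $u_{t+1}\ge u_t-\epsilon$. Hence $R_1(\tilde\pi)=u_D\ge M-D\epsilon$.

Finally, $R_1(\tilde\pi)\le R_1(\pi^*)$ by Theorem 1. ∎

## B Proof of Theorem 3

By Lemma 1, each $\delta_s$ is bounded on $I_s$, so (3) holds for some finite $\epsilon$. On any promise path we then have $u_t\ge u_D-D\epsilon>-\infty$. Thus $\mu_t\in I_{s_t}$ in every outcome, and $\delta_{s_t}(\mu_t)$ is defined.

Now (4) reads $u_{t+1}\le u_t-\mathbb E\,\delta_{s_t}(\mu_t)$. Summing over $t$ gives

$$\mathbb E\,r_1(s_D)\le M-\sum_{t=0}^{D-1}\mathbb E\,\delta_{s_t}(\mu_t),$$

with equality for the greedy path. Subtract that equality from the inequality for $\pi^*$. ∎

## C Extensions

### C.1 Approximate Grim and Altruistic Values

Replace $\tau$ by arbitrary thresholds and the $I_s$ by arbitrary nonempty compact intervals, keeping the leaves exact. Suppose $|\tilde U_s-\tilde U_s^{\text{target}}|\le\epsilon$ on the interval of each state $s$.

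This hypothesis itself makes each target finite on its interval, so the greedy path is well defined without Lemma 1. The equalities in (4) give $u_0=M$ and $|u_{t+1}-u_t|\le\epsilon$. Hence $|R_1(\tilde\pi)-M|\le D\epsilon$, which is Theorem 4 of LKF.

### C.2 Games with Chance

Suppose a chance state $s$ moves to its child $c$ with probability $p_c>0$, and count chance moves in $D$. At such a state, $\underline V$ and $\overline V$ are the $p$-averages of the children's values, and $\tau(c)=-\infty$. The backup of LKF is a maximal convolution, which written out is

$$\tilde U_s^{\text{target}}(\mu)=\max\Big\{\sum_c p_c\tilde U_c(\nu_c)\;:\;\sum_c p_c\nu_c=\mu\Big\}.$$

Define a split at $s$ to be a random pair $(c,\nu_c)$ with $c\sim p$ and $\sum_c p_c\nu_c=\mu$. Then (1) holds at $s$, and a finite maximum is attained by compactness. Lemma 1 holds because $\sum_c p_cI_c=I_s$.

Equation (2) still defines a promise path. The greedy path moves according to $p$ at $s$ whatever the promise, so it is still played by a strategy pair. Grim play from any state still pays the follower that state's grim value, now in expectation. Appendices A.2, A.3 and B therefore apply unchanged, and Theorems 1, 2 and 3 hold in games with chance.
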